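# Sharp Limits on Gain Uncertainty in Output Corridor Control by Stable 1-Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known positive cascade of third order can be held in any output corridor by a 1-cycle of a pulse-modulated feedback. This paper determines how far that result extends when the plant gain is unknown. Let $\varepsilon$ be the logarithmic width of the corridor, and let $\Delta$ be the largest logarithmic range of gains for which one controller has a locally stable 1-cycle inside it. As $\varepsilon\to0$, it is proven that $\Delta\sim\Theta\varepsilon$ if the inter-dose interval is a nondecreasing function of the output, and $\Delta\sim\sqrt{\Gamma\varepsilon}$ if it is nonincreasing. Both constants are explicit functions of the poles. Order three is critical: $\Delta$ is infinite for shorter cascades and is $O(\varepsilon)$ for longer ones under all piecewise smooth modulation functions. For third-order plants, a monotone staircase modulation is also constructed that yields a locally stable 2-cycle in any corridor over any compact range of positive gains.

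## 1. Introduction

Feedback is mainly used because the plant is not known exactly. How much gain uncertainty one controller can accommodate is a classical question in linear control (Tannenbaum, 1980). The answer depends on the controller structure. For instance, periodic compensators can greatly outperform time-invariant ones (Khargonekar et al., 1985). In drug dosing, the uncertain gain is the sensitivity of the patient, and the aim is to keep the drug effect within a corridor.

Discrete dosing is naturally described by pulse-modulated feedback, in which each measurement sets the size of a dose and the time to the next one. In the impulsive Goodwin's oscillator (IGO) of Churilov et al. (2009), a higher output leads to a smaller dose and a longer wait. Medvedev et al. (2024) applied this structure to corridor control by designing a 1-cycle, that is, a periodic solution with one impulse per period. Medvedev and Proskurnikov (2026a) proved that, for a known third-order cascade, a suitable 1-cycle exists for every corridor, however narrow.

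Less is known about uncertain plants. An exact stability criterion for a given 1-cycle of the IGO appears in Medvedev et al. (2025b), where robustness over a patient cohort is evaluated numerically. Model mismatch is seen to produce a 2-cycle in Medvedev et al. (2025a). For first-order plants, Medvedev and Proskurnikov (2026b) give conditions for global attractivity and observe that the IGO monotonicity is not needed for stability. We are not aware of a published bound relating the corridor width to the tolerable gain uncertainty.

Two contributions are made here. The first is such a bound for locally stable 1-cycles, with matching constructions and sharp leading constants in order three. For narrow corridors, it shows that the direction of frequency modulation adopted in the IGO is the less tolerant one: reversing it replaces a linear law by a square-root law. The second concerns other stationary regimes of third-order plants. Locally stable 2-cycles escape the bound altogether, even within the IGO structure. If the logarithmic slopes of the IGO modulation functions stay bounded, however, the linear law extends to all stationary regimes, up to a factor of two.

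Section 2 states the problem, and Section 3 recalls the facts needed about 1-cycles. The theorems are formulated in Section 4, specialized to a neuromuscular blockade model in Section 5, and proved in Section 6.

## 2. Problem definition

Consider a cascade of $m$ first-order blocks with an unknown constant gain $k>0$,

$$\dot x=Ax,\qquad y=kCx,\qquad t\in(t_n,t_{n+1}). \tag{1}$$

The matrix $A$ has diagonal entries $-a_1,\dots,-a_m<0$, ones on the first subdiagonal, and zeros elsewhere. Let $B=[1,0,\dots,0]^\top$ and $C=[0,\dots,0,1]$. Arbitrary positive subdiagonal entries can be absorbed into $k$, so $m=3$ gives the plant of Medvedev and Proskurnikov (2026a). The $a_i$ need not be distinct. Write

$$P(s)\triangleq\prod_{i=1}^m(s+a_i)=s^m+b_1s^{m-1}+\dots+b_m,\qquad b_0\triangleq1.$$

The impulse response $g(t)=Ce^{At}B$ is positive for $t>0$ and has Laplace transform $G=1/P$. The feedback is

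$$x(t_n^+)=x(t_n^-)+\lambda_nB,\quad t_{n+1}=t_n+T_n,\quad \lambda_n=F(y(t_n^-)),\quad T_n=\Phi(y(t_n^-)). \tag{2}$$

Throughout, $F$ and $\Phi$ are bounded above and below by positive constants and are $C^1$ outside a finite set. Jumps are allowed. The *IGO case* is that of continuous functions with $F$ nonincreasing and $\Phi$ nondecreasing.

The corridor and its logarithmic width are

$$0<y^*_{\min}\le y(t)\le y^*_{\max},\qquad \varepsilon\triangleq\ln(y^*_{\max}/y^*_{\min})>0. \tag{3}$$

A gain $k$ is *served* by $(F,\Phi)$ if (1), (2) has a stable 1-cycle satisfying (3). The *tolerance* of the controller is the Lebesgue outer measure

$$\Delta(F,\Phi)\triangleq\operatorname{mes}\{\ln k:\ k\text{ is served}\}.$$

Serving all of $[k_1,k_2]$ thus requires $\Delta\ge\ln(k_2/k_1)$. Multiplying $F$ by a constant rescales the served set, so only the ratio $k_2/k_1$ matters.

**Gain tolerance problem:** Given $A$ and $\varepsilon$, find the supremum of $\Delta(F,\Phi)$ over a given class of modulation functions.

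We say that $\Phi$ has *at most $N$ falling branches* if the points of the corridor where $\Phi'<0$ are covered by $N$ intervals, on each of which $\Phi$ is nonincreasing. Let $\Delta_N(\varepsilon)$ be the supremum over all such $\Phi$ and **all** $F$. The IGO belongs to the class $N=0$, and every monotone $\Phi$ belongs to the class $N=1$.

Let $\Delta^*(\varepsilon,\Phi_1)$ be the supremum over all pairs, of any shape, that respect a least inter-dose interval $\Phi\ge\Phi_1$.

## 3. Background

**The return map:** The states $X_n=x(t_n^-)$ obey

$$X_{n+1}=Q(X_n),\qquad Q(\xi)=e^{A\Phi(kC\xi)}\big(\xi+F(kC\xi)B\big).$$

All solutions are bounded. Fixed points of $Q$ give 1-cycles, and orbits of least period two give 2-cycles. A cycle is called stable if it is Lyapunov stable as an orbit of $Q$. The upper bounds below use only this weak property, whereas the constructions provide local exponential stability.

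**1-cycles and their multipliers:** The following formulas are standard; see Medvedev et al. (2025b). Put $E=e^{AT}$. A 1-cycle with dose $\lambda$ and period $T$ has the fixed point $X=\lambda E(I-E)^{-1}B$. Its output is $k\lambda z(\tau,T)$, where

$$z(\tau,T)=Ce^{A\tau}(I-E)^{-1}B=\sum_{j\ge0}g(\tau+jT),\qquad 0\le\tau\le T.$$

The controller reads the value $\eta=k\lambda h(T)$, where $h(T)\triangleq z(T,T)$. The multipliers are the eigenvalues of

$$Q'(X)=E+k\big(F'(\eta)EB+\Phi'(\eta)AX\big)C. \tag{4}$$

If $F,\Phi$ are $C^1$ near $\eta$, stability requires all multipliers to lie in the closed unit disc. If they lie in the open disc, the cycle is exponentially stable.

**Parametrization by the sampled output:** Let $\ell=\ln\eta$ range over $\mathcal I=[\ln y^*_{\min},\ln y^*_{\max}]$. Each $\ell$ corresponds to a 1-cycle for exactly one gain,

$$k(\ell)=\frac{\eta}{F(\eta)\,h(\Phi(\eta))}.$$

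Define

$$\sigma\triangleq-\frac{d\Phi}{d\ell},\qquad D\triangleq\frac{d\ln k}{d\ell}=1-\frac{d\ln F}{d\ell}+\sigma\frac{h'(T)}{h(T)}. \tag{5}$$

Let $\mathcal E\subset\mathcal I$ be the set of points of smoothness whose 1-cycle satisfies (3) and has its multipliers in the closed unit disc. All but finitely many served gains belong to $k(\mathcal E)$. The change-of-variables inequality therefore gives

$$\Delta(F,\Phi)\le\int_{\mathcal E}|D|\,d\ell. \tag{6}$$

## 4. Main results

For $m=3$, introduce the dimensionless constants

$$\Theta\triangleq\frac{b_1b_2}{b_3}=(a_1+a_2+a_3)\Big(\frac1{a_1}+\frac1{a_2}+\frac1{a_3}\Big),\qquad \Gamma\triangleq\frac{b_1^3}{b_3}=\frac{(a_1+a_2+a_3)^3}{a_1a_2a_3}.$$

**Theorem 1.** Let $m=3$. There is a constant $K$, depending only on $A$, such that the following hold for all $\varepsilon>0$.

(a) With no falling branches,
$$\Theta\varepsilon\le\Delta_0(\varepsilon)\le\Theta\varepsilon+K\varepsilon^{4/3}.$$
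The lower bound already holds in the IGO case with constant $\Phi$.

(b) For every $N\ge1$,
$$\big|\Delta_N(\varepsilon)-\sqrt{N\Gamma\varepsilon}\,\big|\le K\varepsilon .$$
For $N=1$, the lower bound already holds with both $F$ and $\Phi$ nonincreasing.

(c) For every $\Phi_1>0$,
$$-K(\varepsilon+\Phi_1^2)\le\Delta^*(\varepsilon,\Phi_1)-\frac{3b_1^2}{2b_3}\,\frac{\varepsilon}{\Phi_1}\le K\varepsilon .$$

Each lower bound, when positive, is approached by continuous modulation functions that serve an entire interval of gains with exponentially stable 1-cycles.

Hence, for a small gain spread $\Delta=\ln(k_2/k_1)$, the narrowest attainable corridor has width $\sim\Delta/\Theta$ in the IGO case. With both functions nonincreasing, the width is $\sim\Delta^2/\Gamma$. In the latter design, the inter-dose interval is proportional to $(\ln(y^*_{\max}/y))^{2/3}$ over the working range.

The idea of the proof is as follows. By (6), a large tolerance requires a large $D$. For small $T$, stability limits $D$ to approximately

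$$\Theta+L(T,\sigma),\qquad L(T,\sigma)\triangleq\frac{b_1}{2}\sigma-\frac{b_3}{24}T\sigma^2. \tag{7}$$

The constant $\Theta$ is the classical Routh–Hurwitz limit for proportional feedback, familiar from the continuous Goodwin model (Thron, 1991). The linear term can be read as derivative action. A bolus runs ahead of the equivalent infusion by half an interval on average, so varying the interval feeds $\dot y$ back to the input. The quadratic term is a loss of damping caused by sampling. The balance between these two terms produces $\Gamma$.

**Theorem 2.** If $m\le2$, every compact interval of positive gains can be served in every corridor by an IGO with constant $\Phi$. If $m\ge4$, there is $K=K(A)$ such that, for all $\varepsilon>0$,
$$\varepsilon\le\sup_{F,\Phi}\Delta(F,\Phi)\le K\varepsilon,$$
where the supremum is taken with no restriction on the falling branches or on $\Phi_1$.

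For a known plant, confining attention to 1-cycles does not affect solvability. Under gain uncertainty it does.

**Theorem 3.** Let $m=3$. For every corridor and all $0<k_1<k_2$, there exist a constant $\Phi$ and a continuous, nonincreasing, piecewise affine $F$ such that, for each $k\in[k_1,k_2]$, the closed loop has a locally exponentially stable 2-cycle satisfying (3).

The function $F$ in Theorem 3 is a very steep staircase. The last theorem shows that an IGO cannot escape the linear law without steep slopes.

**Theorem 4.** Let $m=3$, $M>0$, and $S>\Theta$. There is $\varepsilon_0>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and that an IGO satisfies $|d\ln F/d\ell|\le M$ and $|d\ln\Phi/d\ell|\le M$ in the corridor. Then every interval $[k_1,k_2]$ with $\ln(k_2/k_1)\ge2S\varepsilon$ contains a gain for which every solution that eventually satisfies (3) converges to an unstable 1-cycle.

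**Remark.** The constructions are local, and their basins of attraction are not estimated. Theorem 3 in particular is a counterexample and not a dosing recommendation. Whether the factor 2 in Theorem 4 can be reduced is left open.

## 5. Tolerance analysis for neuromuscular blockade

The atracurium model of da Silva et al. (2012) has $(a_1,a_2,a_3)=\alpha(1,4,10)$. For every value of the patient-specific parameter $\alpha$,

$$\Theta=20.25,\qquad\Gamma=84.375.$$

The measured effect is $100/(1+(y/C_{50})^\gamma)$ percent, where $y$ is the concentration. Uncertainty in $C_{50}$ is equivalent to uncertainty in $k$ and is covered by Theorem 1.

The Hill exponent $\gamma$, whose low values cause the infeasibility reported by Medvedev and Proskurnikov (2026a), obeys a similar bound. The effect is a fixed monotone function of $Y=\gamma\ln(y/C_{50})$, so $F$ and $\Phi$ can be regarded as functions of $Y$. An effect corridor below 50% becomes $0<Y_1\le Y\le Y_2$.

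**Corollary 5.** Fix $\alpha$, $k$, and $C_{50}$. Let $\Phi$ have at most $N\ge0$ falling branches as a function of $Y$. If one controller has a stable 1-cycle in the corridor for every $\gamma\in[\gamma_1,\gamma_2]$, then, with $K=K(A)$,

$$Y_1\ln(\gamma_2/\gamma_1)\le\sqrt{N\Gamma\gamma_2(Y_2-Y_1)}+K(Y_2-Y_1).$$

These estimates concern tight regulation. No infeasibility is claimed for the wide clinical corridor of 2–10%.

## 6. Proofs of the main results

Unless stated otherwise, constants in $O(\cdot)$ depend only on $A$. The constant $K$ may increase from line to line.

### 6.1 The output ripple

Denote

$$\omega(T)\triangleq\ln\frac{\max_\tau z(\tau,T)}{\min_\tau z(\tau,T)},\qquad \vartheta(T)\triangleq-\frac1{h(T)}\sum_{j\ge1}(-1)^jg(jT).$$

**Lemma 1.** For every $m$, $\omega(T)\to0$ as $T\to0$. For $m=3$, the following also hold.

(i) As $T\to0$, $\omega(T)=O(T^3)$ and $b_3Th(T)=1+O(T^4)$, and $\vartheta(T)$ tends to zero through positive values.

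(ii) If $\varepsilon$ is small and a solution satisfies (3) on $(t_n,t_{n+1})$, then $T_n=O(\varepsilon^{1/3})$.

*Proof.* Since $(I-E)^{-1}=-A^{-1}/T+O(1)$, one has $Tz(\tau,T)\to1/b_m$ uniformly in $\tau\in[0,T]$. This proves the first claim.

For $m=3$, the function $g$ extended by zero is continuous, and $G(i\Omega)=O(|\Omega|^{-3})$. Poisson summation gives

$$Tz(\tau,T)=\sum_{l\in\mathbb Z}G\Big(\frac{2\pi il}T\Big)e^{2\pi il\tau/T},\qquad T\sum_{j\ge1}(-1)^jg(jT)=\sum_{l\text{ odd}}G\Big(\frac{\pi il}T\Big).$$

For large $|\Omega|$, the real part $\operatorname{Re}G(i\Omega)=(b_3-b_1\Omega^2)|G(i\Omega)|^2$ is negative and $O(\Omega^{-4})$. Statement (i) follows.

For (ii), rescale a fixed smooth bump to a function $\psi$ with $\int\psi=1$, supported in a subinterval of length $T'=\min(T_n,1)$. Put $\psi^*=P(-d/dt)\psi$. Then $\int y\psi^*=0$, $\int\psi^*=b_3$, and $\int|\psi^*|=O(T'^{-3})$. Consequently,

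$$b_3y^*_{\min}=\Big|\int(y-y^*_{\min})\psi^*\Big|\le y^*_{\min}(e^\varepsilon-1)\,O(T'^{-3}).$$

Thus $T'=O(\varepsilon^{1/3})$, and $T'=T_n$ for small $\varepsilon$. ∎

### 6.2 The stability region

Since $h'(T)=CAE(I-E)^{-2}B$, formula (4) yields

$$\frac{\det(\zeta I-Q'(X))}{\det(\zeta I-E)}=1-kF'H_1(\zeta)-k\lambda\Phi'H_2(\zeta), \tag{8}$$

where

$$H_1=C(\zeta I-E)^{-1}EB,\qquad H_2=C(\zeta I-E)^{-1}AE(I-E)^{-1}B$$

satisfy $H_1(1)=h$ and $H_2(1)=h'$. By (5), the value of (8) at $\zeta=1$ is $D$.

Substitute $\zeta=(1+w)/(1-w)$ and put

$$\Pi(w)\triangleq\prod_{i=1}^m\Big(w+\tanh\frac{a_iT}2\Big)=\sum_jp_jw^j,\qquad p_j=b_{m-j}(T/2)^{m-j}\big(1+O(T^2)\big).$$

Let $\chi(w)=\sum_jc_jw^j$ be the product of $\Pi$ and (8). It is a positive multiple of $\prod_j\big((1+\rho_j)w+1-\rho_j\big)$, where $\rho_j$ are the multipliers.

A Hurwitz polynomial with positive coefficients has a totally nonnegative Hurwitz matrix (Asner, 1970). Apply this to the $2\times2$ minors, with $\rho_j$ replaced by $t\rho_j$, and let $t\uparrow1$. Whenever all $|\rho_j|\le1$, it follows that

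$$c_j\ge0\quad(0\le j\le m),\qquad c_jc_{j+3}\le c_{j+1}c_{j+2}\quad(0\le j\le m-3). \tag{9}$$

Conversely, for $m=3$, the strict form of (9) implies $|\rho_j|<1$ by the Routh–Hurwitz criterion.

**Lemma 2.** Let $m\ge3$. Put $\kappa=p_0(D-1)$, $\nu=-p_0\sigma h'/h$, and $r=|\kappa|+|\nu|$. As $T\to0$, one has $h'/h=-(1+O(T))/T$ and, uniformly in $\kappa,\nu$,

$$\begin{aligned}c_0&=p_0+\kappa=p_0D,& c_1&=p_1+\nu+O(Tr),\\ c_2&=p_2-\tfrac13(m\kappa+\nu)+O(Tr),\quad& c_j&=p_j+O(r)\quad(j\ge3).\end{aligned}$$

*Proof.* Let $A_T$ be the matrix $A$ with its diagonal multiplied by $T$. Conjugation by $\operatorname{diag}(1,T,\dots,T^{m-1})$ shows that $Cf(TA)B=T^{m-1}Cf(A_T)B$ for analytic $f$. With $\tau(x)=\tanh(x/2)$, $f_1=1+\tau$, and $f_2=x/\sinh x$, one has

$$\frac{e^x}{\zeta-e^x}=\frac{1-w}2\,\frac{f_1}{w-\tau},\qquad \frac{xe^x}{(1-e^x)(\zeta-e^x)}=-\frac{1-w}2\,\frac{f_2}{w-\tau}.$$

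Therefore $\Pi H_1=2^{-m}T^{m-1}R_1$ and $\Pi H_2=-2^{-m}T^{m-2}R_2$, where

$$R_j(w)=2^{m-1}(1-w)\,C\operatorname{adj}\big(wI-\tau(A_T)\big)f_j(A_T)B.$$

The coefficients of $R_j$ are analytic in $T$ at $T=0$. The matrix $A_0$ is a nilpotent shift, so $Cf(A_0)B$ is the Taylor coefficient $[x^{m-1}]f$. Thus, at $T=0$,

$$R_j=2^{m-1}(1-w)\sum_{i=0}^{m-1}w^i\,[x^{m-1}]\big(f_j\tau^{m-1-i}\big).$$

Using $\tau=\frac x2(1-\frac{x^2}{12}+\cdots)$ and $f_2=1-\frac{x^2}6+\cdots$, this becomes

$$\begin{aligned}R_1&=(1-w)\big(1+w-\tfrac{m-3}3w^2+\cdots\big)=1-\tfrac m3w^2+\cdots,\\ R_2&=(1-w)\big(1-\tfrac{m-1}3w^2+\cdots\big)=1-w-\tfrac{m-1}3w^2+\cdots.\end{aligned}$$

The identity $h'/h=-R_2(0)/(TR_1(0))$ gives the first claim. With $U_j=R_j/R_j(0)$, equations (5) and (8) give

$$\chi=\Pi+\kappa U_1+\nu(U_1-U_2).$$

The coefficients of $U_j$ differ by $O(T)$ from those of $R_j$ at $T=0$, and $U_j(0)=1$. This gives the stated expansions. ∎

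**Lemma 3.** Let $m\ge3$. There are $T_0,K_0>0$, depending only on $A$, with the following properties.

(i) Suppose that all $|\rho_j|\le1$. Then $D\ge0$. If $m\ge4$ or $T>T_0$, then $D\le K_0$. If $m=3$ and $T\le T_0$, then
$$-K_0\le\sigma\le K_0/T,\qquad D\le\Theta+L(T,\sigma)+K_0T(1+|\sigma|).$$

(ii) Let $m=3$ and $T\le T_0$. Then $h'(T)<0$, and the 1-cycle is exponentially stable provided that
$$0\le T\sigma\le6b_1/b_3,\qquad 0<D<\Theta+L(T,\sigma)-K_0T(1+\sigma).$$

*Proof.* Suppose that all $|\rho_j|\le1$. By (8), $D=\prod_j(1-\rho_j)/\prod_i(1-e^{-a_iT})$. This is nonnegative, and it is bounded when $T$ is bounded away from zero. It remains to consider small $T$.

The inequalities $c_0,c_1\ge0$ give

$$\kappa\ge-O(T^m),\qquad\nu\ge-O(T^{m-1}+Tr). \tag{10}$$

Together with $c_2\ge0$, they imply

$$r\le m|\kappa|+|\nu|\le m\kappa+\nu+O(T^{m-1}+Tr)\le O(T^{m-2}+Tr).$$

Hence $r=O(T^{m-2})$.

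If $m\ge4$, then $c_2=O(T^{m-2})$, while $c_3$ and $c_4$ are positive and of exact orders $T^{m-3}$ and $T^{m-4}$. By (9),

$$c_0\le c_1c_2/c_3\le c_2^2/c_4=O(T^m),$$

so $D=O(1)$.

If $m=3$, then $c_1,c_2=O(T)$ and $c_3=1+O(T)$. By (9), $c_0=O(T^2)$, that is, $D=O(1/T)$. Furthermore, $\nu=\frac18b_3T^2\sigma(1+O(T))$. Hence (10) and $r=O(T)$ give the bounds on $\sigma$.

Thus, for $m=3$, the hypotheses of either (i) or (ii) imply $|D|+|\sigma|=O(1/T)$. Under this condition, Lemma 2 reads

$$c_1=\frac{b_3T^2}4\Big(\frac{b_2}{b_3}+\frac\sigma2+O\big(T(1+|\sigma|)\big)\Big),\qquad c_2=\frac T2\Big(b_1-\frac{b_3T\sigma}{12}+O(T)\Big),$$

and $c_3=1+O(T)$. It follows that

$$\frac{c_1c_2}{p_0c_3}=\Theta+L(T,\sigma)+O\big(T(1+|\sigma|)\big).$$

Since $c_0=p_0D$, statement (i) follows from (9). Under the hypotheses of (ii), with $T_0$ small and $K_0$ large, all $c_j$ are positive and $c_0c_3<c_1c_2$. ∎

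### 6.3 Proof of Theorem 1 and Corollary 5

**Upper bounds.** Write $s_+=\max(s,0)$. By Lemma 3(i), for all values of $T$,

$$0\le D\le K+L(T,\sigma)_+\quad\text{on }\mathcal E. \tag{11}$$

Since $\max_\sigma L=3b_1^2/(2b_3T)$, inequality (6) gives the upper bound in (c).

For (b), note that $L\le0$ when $\sigma\le0$. For any $\theta>0$, the inequality of arithmetic and geometric means gives $\frac{b_3}{24}T\sigma^2+\theta\ge\sigma\sqrt{\theta b_3T/6}$. Hence

$$D\le K+\theta+\sigma_+\,f_\theta(T),\qquad f_\theta(T)\triangleq\Big(\frac{b_1}2-\sqrt{\frac{\theta b_3T}6}\Big)_+. \tag{12}$$

On a falling branch, $T$ is monotone and $\sigma\,d\ell=-dT$. The last term of (12) therefore contributes at most

$$\int_0^\infty f_\theta(T)\,dT=\frac{\Gamma}{4\theta}$$

per branch. By (6), $\Delta\le(K+\theta)\varepsilon+N\Gamma/(4\theta)$. Taking the infimum over $\theta$ gives

$$\Delta_N(\varepsilon)\le\sqrt{N\Gamma\varepsilon}+K\varepsilon,\qquad N\ge0. \tag{13}$$

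For (a), first let $\varepsilon$ be small. On $\mathcal E$, one has $\sigma\le0$ and, by Lemma 1(ii), $T=O(\varepsilon^{1/3})$. Lemma 3(i) gives $|\sigma|\le K_0$ and $D\le\Theta+O(\varepsilon^{1/3})$, so the bound follows from (6). For $\varepsilon$ bounded away from zero, it follows from (13) by increasing $K$.

**A design rule.** Take finitely many disjoint closed subintervals of $\mathcal I$. On them, prescribe a positive $C^1$ function $T(\ell)$ and a continuous function $D(\ell)$ that satisfy Lemma 3(ii). Require also that the distance from $\ell$ to the ends of $\mathcal I$ be at least $\omega(T(\ell))$.

Set $\Phi=T$ and obtain $\ln F$ by integrating (5). Every interior point of a subinterval then gives an exponentially stable 1-cycle satisfying (3). Each subinterval thus serves an open interval of $\ln k$ of length $\int D\,d\ell$. The integration constants translate these intervals freely, so they can be made to overlap consecutively by arbitrarily small amounts.

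Finally, interpolate $F$ and $\Phi$ affinely across the gaps and extend them by constants. The resulting continuous controller serves one interval of $\ln k$, of length arbitrarily close to the total integral of $D$.

**Lower bound in (a).** Fix $D\in(1,\Theta)$ and a small constant $T$, so that $F\propto y^{1-D}$ on the working range. The rule gives the length $D(\varepsilon-2\omega(T))$. Let $T\to0$ and then $D\to\Theta$.

**Lower bound in (b).** Divide $\mathcal I$ into $N$ cells of length $d=\varepsilon/N$. The claimed bound is $N(\sqrt{\Gamma d}-Kd)$, so by increasing $K$ one may assume that $d$ is small. In each cell, let $\xi$ be the distance from $\ell$ to the right end, and set

$$T=\bar T\,(\xi/d)^{2/3},\qquad \bar T=3\sqrt{b_1d/b_3}.$$

Then $\sigma=dT/d\xi=2T/(3\xi)$, and

$$T\sigma\le\frac{6b_1}{b_3},\qquad L=\frac{b_1}2\sigma-\frac{b_1\bar T}{6d}\ge\frac{b_1\bar T}{6d},\qquad \int_0^dL\,d\xi=\frac{b_1\bar T}3=\sqrt{\Gamma d}.$$

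Choose $D=L-K_1$ with $K_1=K_0(T_0+6b_1/b_3)$. For small $d$, one has $D>1$, and Lemma 3(ii) applies.

By Lemma 1, $\omega(T)\le K_2T^3$ for small $T$. Use only the part $d^2\le\xi\le d-K_2\bar T^3$ of each cell. On this part,

$$\omega(T)\le d-\xi,\qquad \omega(T)\le K_2\bar T^3\xi/d\le\xi,$$

so the design rule applies. On the two discarded pieces, $0\le L\le b_1\sigma/2$, and $T$ varies by $O(d^{7/6})$ and $O(d)$, respectively. Each cell therefore contributes $\sqrt{\Gamma d}-O(d)$.

The function $\Phi$ increases across the gaps, so it has $N$ falling branches. By (5), $d\ln F/d\ell=1-D+\sigma h'/h<0$ on each branch. Hence both functions are nonincreasing when $N=1$.

**Lower bound in (c).** By increasing $K$, one may assume that $\Phi_1$ is small and $\varepsilon/\Phi_1^3$ is large. Remove margins of length $O(\Phi_1^3)$ at the ends of $\mathcal I$. Fill the rest with short intervals separated by arbitrarily small gaps. On each interval, let $T\in[\Phi_1,\Phi_1+\Phi_1^2]$ solve $T\sigma=6b_1/b_3$, and take

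$$D=L-K_1=\frac{3b_1^2}{2b_3\Phi_1}-O(1).$$

The design rule gives the claim. ∎

**Proof of Corollary 5.** Put $R(Y)=\ln\big(kF(Y)h(\Phi(Y))/C_{50}\big)$. A 1-cycle with sampled value $Y>0$ exists only for $\gamma=Y/R(Y)$. For this patient, $d/d\ell=\gamma\,d/dY$, so

$$D=1-\gamma R'(Y),\qquad\sigma=-\gamma\Phi'(Y),\qquad \frac{d\ln\gamma}{dY}=\frac DY.$$

Integrate (12) over the smooth values of $Y$ that give stable cycles with $\gamma\in[\gamma_1,\gamma_2]$. As in (6), this yields

$$Y_1\ln(\gamma_2/\gamma_1)\le(K+\theta)(Y_2-Y_1)+\frac{N\gamma_2\Gamma}{4\theta}.$$

It remains to take the infimum over $\theta$. ∎

### 6.4 Proof of Theorem 2

For $m\ge4$, the upper bound follows from (6) and Lemma 3(i). Constant $F$ and $\Phi$ give $D=1$ and $Q'(X)=E$. Their tolerance is at least $\varepsilon-2\omega(T)$, which tends to $\varepsilon$ as $T\to0$.

For $m\le2$, fix any $D>1$. Take $\Phi\equiv T$ and $F\propto y^{1-D}$ in the corridor, extended by constants. With $q_i=e^{-a_iT}$, equation (8) gives the characteristic polynomial

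$$\prod_{i=1}^m(\zeta-q_i)+(D-1)\,\zeta^{m-1}\prod_{i=1}^m(1-q_i).$$

It is Schur stable if $D-1<\prod_i(1+q_i)/(1-q_i)$, which holds for small $T$. An interval of $\ln k$ of length $D(\varepsilon-2\omega(T))$ is then served, and $D$ is arbitrary. ∎

### 6.5 Proof of Theorem 3

Each flat step of $F$ serves only a short interval of gains by 1-cycles. A 2-cycle uses a pair of steps, and pairs are much more numerous. The following elementary lemma, a form of the vernier principle, arranges the steps so that the pairs leave no gaps.

**Lemma 4.** For every integer $J\ge3$, there exist $\mathcal S\subset\mathbb Z$ and $R<\infty$ such that distinct elements of $\mathcal S$ differ by at least $J$, and every integer equals $s+s'$ with $s,s'\in\mathcal S$ and $0<s-s'\le R$.

*Proof.* Take distinct primes $q_0,q_1,q_2>J$. For $j\equiv c\pmod3$, where $c\in\{0,1,2\}$, put

$$s_j=2Jj+\min\{J,\ j\bmod q_c\}.$$

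Then $s_{j+1}-s_j\ge J$. Let $\mathcal S=\{s_j:j\in\mathbb Z\}$.

Write a given integer as $2Jl+r+r'$ with $0\le r,r'\le J$. Choose $c\ne c'$ with $c+c'\equiv l\pmod3$. By the Chinese remainder theorem, there is $j\in(l/2,\ l/2+3q_0q_1q_2]$ such that

$$j\equiv c\pmod 3,\qquad j\equiv r\pmod{q_c},\qquad l-j\equiv r'\pmod{q_{c'}}.$$

Then $s_j+s_{l-j}=2Jl+r+r'$ and $0<s_j-s_{l-j}\le12Jq_0q_1q_2+J$. ∎

Let $|\ln k|\le\Lambda$ on $[k_1,k_2]$, and put $y_0=\sqrt{y^*_{\min}y^*_{\max}}$. By Lemma 1, one can fix $\Phi\equiv T$ so that

$$0<\vartheta<1,\qquad \vartheta(\Lambda+1)+\omega(T)<\varepsilon/2. \tag{14}$$

Apply Lemma 4 with $J>2/\vartheta$, and let $\delta>0$ be small. For each of the finitely many $s\in\mathcal S$ with $|\delta s|\le\Lambda+1$, define a step

$$F(y)=\frac{y_0}{h(T)}e^{-\delta s}\qquad\text{for }\ \big|\ln(y/y_0)-\vartheta\delta s\big|\le\delta. \tag{15}$$

The steps are disjoint because $\vartheta J>2$, and their heights decrease from left to right. Join them affinely and extend $F$ by constants.

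Given $k$, let $l$ be an integer nearest to $2\ln k/((1+\vartheta)\delta)$. Write $l=s+s'$ as in Lemma 4. For small $\delta$, both $|\delta s|$ and $|\delta s'|$ are at most $\Lambda+1$.

Consider the periodic response to doses that alternate between the two step heights $\lambda$ and $\lambda'$. The output just before the dose $\lambda$ is

$$\eta=k\lambda\sum_{j\text{ even}}g(jT)+k\lambda'\sum_{j\text{ odd}}g(jT)=kh(T)\Big(\frac{\lambda+\lambda'}2-\vartheta\frac{\lambda-\lambda'}2\Big).$$

With $\beta=\delta(s-s')/2$, this equals $ky_0e^{-\delta l/2}(\cosh\beta+\vartheta\sinh\beta)$. Therefore

$$\ln(\eta/y_0)-\vartheta\delta s=\ln k-\tfrac12(1+\vartheta)\delta l+O(\delta^2R^2).$$

The right-hand side has modulus at most $\delta/2+O(\delta^2R^2)$. This is less than $\delta$ for small $\delta$, uniformly in $k$. Thus $\eta$ lies in the interior of step $s$ in (15). By symmetry, the other sample lies in the interior of step $s'$.

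The periodic response is therefore a closed-loop solution, and it is a 2-cycle since $\lambda\ne\lambda'$. Both modulation functions are locally constant at the samples. The Jacobian of $Q\circ Q$ is thus $E^2$, and the cycle is exponentially stable.

By positivity, its output lies between the periodic responses to the constant doses $\lambda$ and $\lambda'$. Consequently,

$$|\ln(y(t)/y_0)|\le\vartheta(\Lambda+1)+\delta+\omega(T)+\delta R.$$

For small $\delta$, (14) now gives (3). ∎

### 6.6 Proof of Theorem 4

Here the constants may also depend on $M$ and $S$, and $o(1)$ refers to $\varepsilon\to0$. Assume that every $k\in[k_1,k_2]$ admits a solution that eventually satisfies (3), since otherwise the claim holds vacuously. By Lemma 1(ii) and the slope bound, $\Phi=O(\varepsilon^{1/3})$ throughout the corridor.

**Choice of the gain.** The function $\phi(\ell)=\ln\big(b_3\eta\Phi(\eta)/F(\eta)\big)$ is continuous and increasing. By Lemmas 1 and 2,

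$$\ln k(\ell)=\phi(\ell)+o(\varepsilon),\qquad D=\phi'(\ell)+o(1). \tag{16}$$

Integrating (1), (2) along a solution shows that $b_3\int y\,dt-k\sum\lambda_n$ stays bounded. Since $F/\Phi$ is nonincreasing, a solution confined to the corridor forces $\ln k\in\phi(\mathcal I)$. Hence $[\ln k_1,\ln k_2]\subset\phi(\mathcal I)$.

Put $S'=(S+\Theta)/2$. By (16), there is a subinterval $\mathcal I'\subset\mathcal I$ on which $k(\ell)\in[k_1,k_2]$ and over which $\phi$ grows by more than $2S'\varepsilon$. The function $\tilde\phi=\phi-S'\ell$ then grows by more than $S'\varepsilon$ over $\mathcal I'$.

Since $\tilde\phi'\ge-S'$, the image of $\{\ell\in\mathcal I:\tilde\phi'\le0\}$ under $\tilde\phi$ has measure at most $S'\varepsilon$. Some value $\tilde\phi(\ell_0)$, with $\ell_0\in\mathcal I'$, is therefore attained only at interior points of smoothness where $\tilde\phi'>0$. Such a value is attained exactly once, so

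$$\phi'(\ell_0)>S',\qquad\frac{\phi(\ell)-\phi(\ell_0)}{\ell-\ell_0}>S'\quad\text{for all }\ell\in\mathcal I\setminus\{\ell_0\}. \tag{17}$$

Take $k=k(\ell_0)$, and let $X,\eta,\lambda,T$ describe its 1-cycle. Since $\sigma\le0$, this cycle is unstable by (16), (17), and Lemma 3(i).

**Convergence.** For a solution in the corridor, put $\xi_n=k(X_n-X)/\eta$ and $u_n=C\xi_n=O(\varepsilon)$. The return map reads

$$\xi_{n+1}=e^{AT_n}\Big(\xi_n+\frac{\lambda_n/\lambda-1}{h(T)}B\Big)+\big(e^{A(T_n-T)}-I\big)\frac{kX}\eta.$$

Here $1/h=b_3T(1+o(1))$ and $kAX/\eta=-b_3B+o(1)$. Both $T_n/T-1$ and $\lambda_n/\lambda-1$ are $O(|u_n|)$. With $\psi(u)=\phi(\ell_0+\ln(1+u))-\phi(\ell_0)$, it follows that

$$\xi_{n+1}=\xi_n+T\big[A\xi_n-b_3(\psi(u_n)-u_n)B+o(1)|\xi_n|\big]. \tag{18}$$

Put $f(u)=b_3(\psi(u)-\Theta u)$. In the corridor, $f$ is uniformly Lipschitz, and (17) gives $uf(u)\ge\mu u^2$ with $\mu=b_3(S'-\Theta)/2$. In the coordinates $u=C\xi$, $v=CA\xi$, $q=CA^2\xi+b_2u$, the vector field in (18), without its error term, is

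$$\dot u=v,\qquad\dot v=q-b_2u,\qquad\dot q=-b_1q-f(u).$$

Take an indefinite function of Lur'e type, in the spirit of classical instability criteria (Brockett and Lee, 1967):

$$W=b_1qv+\tfrac12(b_1^2+b_2)(v^2+b_2u^2)-b_2uq+b_1\int_0^uf(s)\,ds+\beta uv.$$

Its derivative along this field is

$$\dot W=b_1q^2+b_2uf(u)+\beta(v^2+uq-b_2u^2).$$

For a small fixed $\beta>0$, this is at least $c|\xi|^2$ with $c>0$ independent of $\varepsilon$. On the slab defined by the corridor, the gradient of $W$ is uniformly Lipschitz and vanishes at zero. Therefore (18) yields

$$W(\xi_{n+1})-W(\xi_n)\ge T(c-o(1))|\xi_n|^2.$$

The solution is bounded, so $\sum_n|\xi_n|^2<\infty$ and $X_n\to X$. ∎

## Conclusions

Solvability of the corridor problem for a known third-order cascade extends only so far to an unknown gain. With locally stable 1-cycles, a small logarithmic gain spread $\Delta$ requires a corridor of width $\sim\Delta/\Theta$ under the IGO structure. Reversing the frequency modulation reduces this to $\sim\Delta^2/\Gamma$, and no monotone frequency modulation does asymptotically better. Steep staircase modulation removes the limit by means of 2-cycles. The tolerance attainable when global convergence is required remains to be determined.
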